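# Finite Mixed Decomposition of Linear Programs: What the Freedom to Choose between Prices and Quantities Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn and Rhee proposed a single master problem for coordinating subdivisions that receive some prices and some quotas, and asserted that it converges in the limit. We show that it can stall above the optimum. We then give a single-master method that stops at an exact optimum under every information pattern. The program is assumed feasible, with solvable price-guided subproblems, and the center knows that it is one of $2^H$ candidates; a bound on the encoding length suffices. We count rounds of communication and do not restrict the center's computation. A center that may choose between price and quota in every round needs at most $H+1$ rounds, whatever the number of resources. If up to $k\ge1$ of these choices per subdivision are imposed on it, $O(k+kH/\log(k+1))$ rounds suffice. In the worst case, the first bound is optimal among deterministic methods to within one round, and the factor $k/\log(k+1)$ is optimal even with randomization. For sparse programs of size $n$ with small integer data, a free choice takes $O(n\log n)$ rounds, while a fixed pattern takes $\Theta(n^2)$ in the worst case.

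## 1. Introduction

A block angular linear program can be coordinated in three classical ways:

1) by prices, as in Dantzig and Wolfe [5];
2) by quotas, as in Benders [2] and ten Kate [17];
3) by both, either in alternation (Van Roy [19]) or within one subproblem (Obel [16], Mahey [12], Ahn and Rhee [1]).

Ahn and Rhee price the inputs of each subdivision and put quotas on its outputs. Their main result [1, Theorem 3] asserts that one hybrid master converges asymptotically. They regard the loss of finiteness as the cost of mixing, and they expect mixing to speed up convergence.

The general complexity bounds obtained since then rest on cutting planes. With $m$ linking resources and encoding length $L$, Vaidya's method [18] and rounding [8] give the usual estimate of $O(mL)$ price rounds. Accuracy certificates extend the cutting plane approach to saddle point subproblems, of which mixed subproblems are a case (Nemirovski, Onn and Rothblum [14], Cox [3]). Dong et al. [6] reduce the total number of subproblem calls, and Dadush, Végh and Zambelli [4] replace the encoding length by a condition number. Each of these bounds multiplies a dimension by a number of digits. We know of no earlier worst-case theorem by which mixed coordination needs polynomially fewer rounds than every pure method.

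We show that a center free to choose the information pattern needs only $O(L)$ rounds, with no factor for the dimension. We also determine how that factor returns as the freedom is withdrawn.

Several ingredients are borrowed. Majority voting over candidates is the halving method of learning theory [11], and bounds of the form $kH/\log k$ for membership queries are due to Moshkov and Hegedűs (see [9]). Lahaie and Parkes [10] optimize over conjectured valuations in combinatorial auctions and test the outcome by queries. Mahey [12] studied mixed allocations that make local and global optima agree. What we add is a convex majority model that can be built under any pattern, tests of that model whose length depends only on the number of imposed choices, and matching lower bounds.

To formulate the problem, let subdivision $j$ have $n_j$ activities and deal in a set $R_j$ of $d_j$ resources. Every resource belongs to some $R_j$. Let $A_j$ have the rows $A_{ij}$, $i\in R_j$. The system problem is

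$$(P)\qquad \text{minimize }\sum_{j=1}^N c_jx_j\quad\text{subject to }\sum_{j:\,i\in R_j}A_{ij}x_j\le b_i\ \ (i=1,\dots,m),\quad x_j\in X_j,$$

where $X_j=\{x\ge0:T_jx=t_j\}$. The center knows $b$ and the sets $R_j$. We assume throughout:

**(A)** $(P)$ is feasible, and $\min\{(c_j+pA_j)x:x\in X_j\}$ is finite for all $j$ and all $p\ge0$.

The second condition holds, for example, when the $X_j$ are bounded. Put

$$K_j=\{w\in\mathbb R^{1+d_j}: w\ge(c_jx,A_jx)\text{ for some }x\in X_j\}.$$

Coordinate $0$ is cost. A *price vector* is a vector $y=(1,p)$ with $p\ge0$.

A *message* to subdivision $j$ is a pair $(z,y)$ of a point and a price vector. A *pattern* is a set $Q\subseteq R_j$ of resources under quota. The subdivision uses only the quotas in $Q$ and the prices outside $Q$:

$$(MS)\qquad\text{minimize }\Big(c_j+\sum_{i\in R_j\setminus Q}y_iA_{ij}\Big)x\quad\text{subject to }A_{ij}x\le z_i\ \ (i\in Q),\quad x\in X_j.$$

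Its *reply* is as follows.

- If $(MS)$ is feasible, the subdivision takes any optimal $\bar x$ and reports the *point* $\bar z=(c_j\bar x,A_j\bar x)$. It also reports the *cut* $\bar yw\ge\bar\beta$. Here $\bar y$ consists of optimal multipliers on $Q$ and equals $y$ elsewhere, and $\bar\beta=\bar y\bar z$.
- Otherwise it reports only a Farkas cut $\bar yw\ge\bar\beta$ that $z$ violates, with $\bar y\ge0$ vanishing outside $Q$.

Reported points lie in $K_j$, and reported cuts are valid on $K_j$. In one *round*, each subdivision answers at most one message.

An organization may restrict the patterns. We call a resource *locked* at subdivision $j$ if the center cannot decide whether it belongs to $Q$. Let $k$ be the largest number of locked resources at any subdivision. In [1], [5] and [17] every resource is locked. Our upper bounds allow an adversary to set the locked part of the pattern after seeing each message. Our lower bound for locked resources holds even when that part is constant and known.

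Section 2 gives a finite two-master method for subdivisions that disclose their full solutions. Section 3 contains the main theorem, which uses one master and only the replies just described. Section 4 presents the counterexample to [1] and the lower bounds.

## 2. Mixed Decomposition Using Two Master Problems

Call a nonempty polyhedron *regular* if its recession cone is the nonnegative orthant. Equivalently, it is a polytope plus the orthant. By (A), each $K_j$ is regular.

Two facts about a regular set will be used. A point outside it is strictly separated from it by a price vector: take a nonnegative separating vector, increase its coordinate $0$ slightly, and rescale. Each vertex is the unique minimizer of some price vector, because a vector exposing a vertex is strictly positive.

For polyhedra $C_j$ closed under increasing any coordinate, the master problem is

$$M(C)\qquad\text{minimize }\sum_jz_{j0}\quad\text{subject to }\sum_{j:\,i\in R_j}z_{ji}=b_i\ \ (i=1,\dots,m),\quad z_j\in C_j.$$

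Thus $M(K)$ is equivalent to $(P)$. The dual of $M(C)$ maximizes, over $p\ge0$,

$$\sum_j\beta_j-pb,\qquad\text{where } y_j=(1,p_{R_j})\text{ and }\beta_j=\inf_{w\in C_j}y_jw.\tag{1}$$

The following property of a reply does not depend on the pattern.

**Lemma 1.** Suppose that $z$ satisfies the cut reported in reply to $(z,y)$. Then a point $\bar z$ was reported, and
$$y(z-\bar z)\ge\bar y(z-\bar z)\ge0.$$

**Proof.** A Farkas cut would be violated by $z$, so $(MS)$ is feasible. The right inequality is the hypothesis. By complementary slackness,
$$(y-\bar y)(z-\bar z)=\sum_{i\in Q}(y_i-\bar y_i)(z_i-\bar z_i)=\sum_{i\in Q}y_i(z_i-\bar z_i)\ge0.\qquad///$$

The two-master method of [1] uses the activity levels and local multipliers of the subdivisions. With information of this kind, finiteness follows by replacing convex hulls with linear hulls. For price coordination this device is known; see Muñoz et al. [13].

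For the rest of this section only, let a reply also contain $\bar x$, when it exists, and the reduced costs
$$\bar s=\bar y_0c_j+\sum_{i\in R_j}\bar y_iA_{ij}-\bar\tau T_j\ge0.$$
Here $\bar\tau$ is the optimal or Farkas multiplier of the local rows, and $\bar\beta=\bar\tau t_j$.

Let $U_j$ be the span of the reported vectors $(1,\bar z,\bar x)$, and $V_j$ the span of the reported vectors $(\bar\beta,-\bar y,\bar s)$. Substitution shows that
$$U_j\subseteq\{(\lambda,z,x):T_jx=\lambda t_j,\ z=(c_jx,A_jx)\}\subseteq V_j^\perp.$$
For a subspace $U$, put $K[U]=\{w:w\ge z\text{ for some }(1,z,x)\in U\text{ with }x\ge0\}$. Then $K[U_j]\subseteq K_j\subseteq K[V_j^\perp]$.

**Algorithm 1**

*Step 0 (Initialization).* Start from replies for which both masters below have optimal solutions.

*Step 1.* Solve the master over the sets $K[U_j]$, obtaining its value $\phi$ and price vectors $y_j$. Solve the master over the sets $K[V_j^\perp]$, obtaining its value $\psi$ and points $z_j$. If $\phi=\psi$, stop.

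*Step 2.* Send $(z_j,y_j)$ to each subdivision, update $U_j$ and $V_j$, and return to Step 1.

**Theorem 1.** Assume (A), the fuller replies of this section, and a start as in Step 0. For arbitrary real data and arbitrary patterns, Algorithm 1 solves $(P)$ within $\sum_j(n_j+d_j+2)$ further rounds.

**Proof.** The inner sets grow and the outer sets shrink, with $K_j$ between them. So both masters remain solvable, and the optimal value of $(P)$ lies in $[\psi,\phi]$. If $\phi=\psi$, the vectors $x$ in the inner solution solve $(P)$.

Otherwise (1) gives $0<\phi-\psi=\sum_j(\beta_j-y_jz_j)$, where $\beta_j$ refers to $K[U_j]$. Take $j$ with $y_jz_j<\beta_j$. A cut whose vector lies in $V_j$ is valid on $K[V_j^\perp]$, since $\bar y,\bar s\ge0$. Hence $V_j$ grows if $z_j$ violates the new cut. If $z_j$ satisfies it, Lemma 1 gives $y_j\bar z<\beta_j$, and $U_j$ grows. Finally, orthogonality gives $\dim U_j+\dim V_j\le n_j+d_j+2$. ///

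These masters are linear programs of polynomial dimensions, but they gradually reconstruct the subdivisions' internal models. Like the single master of [1], the next method sees only costs, resource flows and resource prices.

## 3. Mixed Decomposition with a Single Master Problem

A *catalog* is a finite set $\Theta$ of programs that satisfy (A), have the given $b$ and $R_j$, and include the true program. Put $H=\log_2|\Theta|$. If the center knows only that the encoding length is at most $L$, it can take all such programs, and then $H\le L+1$.

Write $K_j^\theta$ for the set $K_j$ of program $\theta$. A program *survives* if, for every $j$, the set $K_j^\theta$ contains all points and satisfies all cuts reported by subdivision $j$. Let $S$ be the set of survivors. It always contains the true program.

Put $\gamma=(k+4)^{-1/2}\le1/2$. For a given $j$, call a point *likely* if it lies in $K_j^\theta$ for more than $(1-\gamma)|S|$ survivors. Call a linear inequality *likely* if it is valid on $K_j^\theta$ for more than $(1-\gamma)|S|$ survivors. Define

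$$C_j=\operatorname{conv}\{\text{likely points}\},\qquad D_j=\{w: w\text{ satisfies every likely inequality}\}.$$

A reply *contradicts* $C_j$ if its point lies outside $C_j$ or its cut is not valid on $C_j$.

**Algorithm 2**

*Step 0 (Initialization).* Set $S=\Theta$.

*Step 1 (Closing the models).* Form $C_j$ and $D_j$. If there is a point $z\in D_j\setminus C_j$ for some $j$, choose a price vector $y$ with $yz<\min_{C_j}yw$. Send $(z,y)$ under any permitted pattern, update $S$, and repeat Step 1. Otherwise go to Step 2.

*Step 2 (Master).* If $M(C)$ is feasible, take optimal points $z_j$ and optimal prices $p$ such that each $z_j$ is in the relative interior of the face of $C_j$ minimizing $y_j$. If it is infeasible, take $p\ge0$ for which (1) exceeds the optimal value of every program in $\Theta$.

*Step 3 (Tests).* Run the tests of Lemma 3 below at all subdivisions in parallel:

- test (b) alone, if $M(C)$ is infeasible;
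- tests (a) and (b), if it is feasible and $k\ge1$;
- test (c), if it is feasible and $k=0$.

If no reply contradicts its set $C_j$, stop. Otherwise update $S$ and return to Step 1.

We first show that unsuccessful steps eliminate many candidates.

**Lemma 2.**

(a) $C_j$ is regular, and $C_j\subseteq D_j$.

(b) A round of Step 1 leaves at most $(1-\gamma)|S|$ survivors.

(c) If $C_j=D_j$, a reply contradicting $C_j$ leaves fewer than $\gamma|S|$ survivors.

**Proof.** (a) The likely points form the union of the sets $\bigcap_{\theta\in S'}K_j^\theta$ over all $S'\subseteq S$ with $|S'|>(1-\gamma)|S|$. These finitely many sets are regular, so the convex hull of their union is regular. A likely point satisfies every likely inequality, because two majorities share a program.

(b) If $z$ violates the reported cut, that cut is not likely, since $z\in D_j$. Otherwise Lemma 1 gives $y\bar z\le yz$. Then $\bar z\notin C_j$, so $\bar z$ is not likely.

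(c) A reported point outside $D_j$ violates a likely inequality. It eliminates every program for which that inequality is valid. A cut that is not valid on $C_j$ is violated by a likely point. It eliminates every program containing that point. In both cases more than $(1-\gamma)|S|$ programs are eliminated. ///

The next lemma shows that only locked resources make a model expensive to test.

**Lemma 3.** Fix $j$ and write $C=C_j$. Let $z\in C$, let $y=(1,p)$ be a price vector, and put $\beta=\min_Cyw$. The center can choose messages, and the unlocked part of their patterns, so that the following hold whenever no reply contradicts $C$.

(a) After at most $k+2$ messages, a convex combination of the reported points is $\le z$.

(b) After at most $k+1$ messages, it is certain that $yw\ge\beta$ on $K_j$.

(c) Suppose that no resource is locked and that $z$ is in the relative interior of $G=\{w\in C:yw=\beta\}$. Then one message yields a point $\bar z\le z$ and the cut $yw\ge\beta$.

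**Proof.** Let $J$ be the set of locked resources and $F=R_j\setminus J$. We list the coordinates $0$ and $J$ first.

(a) The slice $C'=\{u:(u,z_F)\in C\}$ is regular and has dimension at most $k+1$. By Carathéodory's theorem, its point $(z_0,z_J)$ dominates a convex combination of at most $k+2$ vertices.

For each such vertex $u$, choose a price vector $y'$ with $u$ as its unique minimizer on $C'$. Send the point $(u,z_F)$ and the price vector $(y',0)$, with all of $F$ under quota. The reported cut is valid on $C$, so Lemma 1 gives a point $\bar z$ with $y'(\bar z_0,\bar z_J)\le y'u$. Since $\bar z\in C$ and $\bar z_F\le z_F$, we have $(\bar z_0,\bar z_J)\in C'$. Hence $(\bar z_0,\bar z_J)=u$, and $\bar z\le(u,z_F)$. Combining these points proves (a).

(b) Put $\pi w=(w_0+p_Fw_F,\,w_J)$. The set $\pi C$ is regular, and therefore full-dimensional. Its supporting inequality $(1,p_J)u\ge\beta$ is a nonnegative combination of at most $k+1$ facet inequalities, as a basic optimal dual solution shows. It suffices to verify each of them on $\pi K_j$ with one message.

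Fix one facet and a point $u^0$ in its relative interior. Suppose that $\theta\in S$ and that the facet inequality is not valid on $\pi K_j^\theta$. Then $u^0$ is interior to $\operatorname{conv}(\pi C\cup\pi K_j^\theta)$. Indeed, an inequality supporting this hull at $u^0$ would support $\pi C$ there, and so would be the facet inequality. Since $S$ is finite, some $u\notin\pi C$ near $u^0$ belongs to the hull for every such $\theta$.

Choose a price vector $y'$ with $y'u<\min_{\pi C}y'u'$. Send $\tilde z=(u,0)$ and $\tilde y=(y',p_F)$, with all of $F$ priced. Every $w\in C$ satisfies $\tilde yw=y'\pi w>\tilde y\tilde z$. A reported point would lie in $C$, so Lemma 1 shows that $\tilde z$ violates the reported cut.

For either kind of cut we have $\bar y_F=\bar y_0p_F$, so the cut depends only on $\pi w$. It therefore defines a halfspace that contains $\pi C$ and $\pi K_j$ but not $u$. The true program is in $S$. By the choice of $u$, the facet inequality is valid on $\pi K_j$.

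(c) Let $E$ be the linear space parallel to $G$. Since $y$ vanishes on $E$ and $y_0=1$, the resource coordinates determine a vector of $E$. Hence there is a set $Q\subseteq R_j$ for which the coordinate projection $E\to\mathbb R^Q$ is bijective. Send $(z,y)$ with pattern $Q$.

Lemma 1 and $\bar z\in C$ give
$$0\ge y(z-\bar z)\ge\bar y(z-\bar z)\ge0.$$
Thus $\bar z\in G$, and $z$ minimizes $\bar y$ on $C$. Because $z$ is relatively interior to $G$, the vector $\bar y$ vanishes on $E$. Now $\bar y-y$ vanishes on $E$ and is supported on $Q$, so $\bar y=y$. The cut is therefore $yw\ge\beta$.

Let $e$ equal $z-\bar z$ on $Q$ and zero elsewhere. Then $e\ge0$, and $ye=\bar ye=0$ by complementary slackness. So $\bar z+e$ lies in $G$ and agrees with $z$ on $Q$. By the choice of $Q$, we get $z=\bar z+e\ge\bar z$. ///

**Theorem 2.** Assume (A), and let the center know a catalog with $H=\log_2|\Theta|$. Algorithm 2 stops with an exact optimal solution of $(P)$ and optimal resource prices. This holds however ties are broken and however the locked parts of the patterns are set. The number of rounds is at most
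$$\lfloor H\rfloor+1\quad\text{if }k=0,\qquad\qquad(2k+3)\Big(1+\frac{2H}{\log_2(k+4)}\Big)\quad\text{if }k\ge1.$$
If $k=0$, the plans chosen by the subdivisions in the last round themselves solve $(P)$.

**Proof.** We first check that Step 2 is possible. The sets $C_j$ are regular, so (1) is finite for every $p\ge0$. If $M(C)$ is infeasible, (1) is therefore unbounded above.

If $M(C)$ is feasible, it is solvable. Express each $z_j$ through the vertices and unit rays of $C_j$. By the Goldman–Tucker theorem [7], a solvable linear program in standard form has optimal primal and dual solutions in which a variable is positive exactly when its reduced cost is zero. Then $z_j$ gives positive weight to precisely the generators of the face minimizing $y_j$. So it lies in the relative interior of that face.

Suppose that the algorithm stops. By Lemma 3, $y_jw\ge\beta_j$ on $K_j$ for all $j$. Hence (1) is a lower bound for $(P)$. This rules out the infeasible case of Step 2, so (1) equals the value of $M(C)$.

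By Lemma 3 again, a convex combination of the plans of subdivision $j$ gives $x_j\in X_j$ with $(c_jx_j,A_jx_j)\le z_j$. If $k=0$, this is its last plan. These $x_j$ are feasible for $(P)$ and cost at most (1). Thus they and $p$ are optimal.

It remains to count. Let there be $\nu_1$ rounds of Step 1 and $\nu_2$ unsuccessful executions of Step 3. The true program survives, so Lemma 2 gives
$$(1-\gamma)^{\nu_1}\gamma^{\nu_2}2^H\ge1.\tag{2}$$
If $k=0$, then $\gamma=1/2$ and Step 3 takes one round. The total is $\nu_1+\nu_2+1\le\lfloor H\rfloor+1$.

If $k\ge1$, put $\lambda=\log_2(1/\gamma)=\frac12\log_2(k+4)$. From (2), $\gamma\nu_1+\lambda\nu_2\le H$. Also $\lambda/\gamma\le\gamma^{-2}=k+4\le2k+3$. The total is at most
$$\nu_1+(2k+3)(\nu_2+1)\le\frac{2k+3}{\lambda}(\gamma\nu_1+\lambda\nu_2)+2k+3\le(2k+3)\Big(1+\frac H\lambda\Big).\qquad///$$

**Remarks**

1. Theorem 2 bounds communication only. Forming $C_j$ may require enumerating the catalog, and the master may be very large. We make no claim of polynomial running time. For dense data with few linking resources, cutting plane bounds can be smaller than $H$.
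2. If $k=0$ and the data are rational, their length $L$ need not be known. Test (c) does not use the catalog, so passing it always proves optimality. Try the length bounds $1,2,4,\dots$, abandoning a run if it exhausts its survivors or does not pass test (c) within its allotted rounds. The total is $O(L)$ rounds.
3. The last sentence of Theorem 2 gives the agreement of local and systemwide decisions sought in [1], together with finite termination. The center does not have to dictate weights on earlier plans.

## 4. Illustrative Examples

### 4.1 The earlier hybrid master can stall

A producer makes one good at unit cost $1$ for the first three units and $5$ for two more. A consumer, which has no traded output, uses $u\in[2,4]$ units and pays $2(4-u)$ for a substitute. The optimum is $u=3$, with total cost $5$.

We sign quotas as in the numerical example of [1]. The master $(HM)$ of that paper chooses convex combinations of the reported plans, with output $o$ and use $u$, and a quota $q\ge u$. It minimizes their cost plus $\max_s\bar p^s(q-o)$, where the $\bar p^s$ are the producer's reported prices. It announces $q$ to the producer and the multiplier of $q\ge u$ to the consumer.

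Start with quota $2$ and price $0$.

1. The producer reports output $2$, cost $2$ and price $1$. The consumer reports $u=4$.
2. The master announces quota $4$ and price $1$. The producer reports output $4$, cost $8$ and price $5$. The consumer repeats $u=4$.
3. The master announces quota $4$ and a price in $[3,5]$. The consumer reports $u=2$.

Now $o$ and $u$ range over $[2,4]$, and the master's objective is
$$6+3(o-2)-2(u-2)+\max\{q-o,\,5(q-o)\}\ \ge\ 6+\tfrac12(o-2)+\tfrac12(u-2)+\tfrac52(q-u).$$
Its unique minimizer is $o=u=q=2$. That quota produces an old reply, and all of the consumer's plans are already represented. The master value stays at $6$. Hence [1, Theorem 3] does not hold as stated.

### 4.2 The bounds of Theorem 2 are sharp

Both constructions below use the nested localization idea of Nemirovski and Yudin [15]. The first must withstand prices and quotas together. The second must hide only $O(\log(k+1))$ bits per stage and have a sparse description.

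**Theorem 3.**

(a) For each integer $H\ge1$ there is a catalog of $2^H$ programs, with two subdivisions and one unlocked resource, on which every deterministic method needs at least $H$ rounds in the worst case to find optimal resource flows.

(b) Let $k,\ell\ge1$ and $r=\lceil k/2\rceil+1$. Let the first of two subdivisions have $k$ resources, each permanently locked to price or to quota in any given way. There are a catalog of $2r^\ell$ programs and a rule for breaking ties such that every method, even a randomized one, that finds the optimal value of each program with probability above $3/4$ needs at least $k\ell/4$ rounds in the worst case. Each program has $O(k+\ell)$ variables, rows and nonzero coefficients, and its data are integers of magnitude $O(k)$.

In (b) we have $H=1+\ell\log_2r$, so the lower bound is $\Omega(kH/\log(k+1))$.

**Proof of (a).** For words $\omega$ in $\{+,-\}$, define step functions $\mu_\omega$ on $[-1,1]$. Start from $\mu_\emptyset(v)=\operatorname{sign}v$, and put
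$$\mu_{+\omega}(v)=\begin{cases}-\frac12,&v<\frac18,\\ -\frac14+\frac18\mu_\omega(8v-2),&\frac18\le v\le\frac38,\\ 1,&v>\frac38,\end{cases}\qquad \mu_{-\omega}(v)=\begin{cases}-1,&v<-\frac38,\\ \frac14+\frac18\mu_\omega(8v+2),&-\frac38\le v\le-\frac18,\\ \frac12,&v>-\frac18.\end{cases}$$
By induction each $\mu_\omega$ is nondecreasing, has values in $[-1,1]$, and has integral zero. Put $f_\omega(v)=\int_{-1}^v\mu_\omega$ on $[-1,1]$ and $f_\omega=+\infty$ elsewhere. Let $\Gamma_\omega$ be the graph of $\partial f_\omega$.

The recursion assigns a closed square to every prefix, starting from $[-1,1]^2$. The two children of a square have disjoint projections on both axes. Words with a common prefix have the same graph outside its square. Since the integrals vanish, they also have the same values of $f_\omega$ at those graph points. The square of a complete word has a center of the form $(v_\omega,-v_\omega)$, and $-v_\omega$ is interior to $\partial f_\omega(v_\omega)$.

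Take the words of length $H$. Subdivision 1 uses $v\in[-1,1]$ at cost $f_\omega(v)-2v$. Subdivision 2 is the same in all programs. It supplies $v'\in[-1,1]$ at cost $2v'+\max_\eta(v_\eta v'-v_\eta^2/2)$, where $\eta$ ranges over all words of length $H$. The linking row is $v\le v'$.

The first cost is strictly decreasing and the second strictly increasing, so $v=v'$ at an optimum. The second cost has subgradient $2+v_\omega$ at $v_\omega$. Hence the unique optimum is $v=v'=v_\omega$.

A quota outside $[-1,1]$ has a reply independent of $\omega$. Any other quota $q$ is answered from a point of $\Gamma_\omega$ on the vertical line $v=q$. A price $p$ is answered from a point on the horizontal line at height $2-p$. Such a line misses one child of the current square. An adversary extends the prefix to that child and gives a reply common to all its completions. After $H-1$ rounds two words remain, and their optimal flows differ. ///

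**Proof of (b).** The Appendix constructs a convex function $\varphi$ on $\mathbb R^{r-1}$ for each secret $(i_1,\dots,i_\ell,\delta)\in\{1,\dots,r\}^\ell\times\{0,1\}$, with these properties.

1) It is finite and $1$-Lipschitz in each coordinate. Its minimum is attained in $[0,1]^{r-1}$ and equals $\delta(2r)^{-2\ell-2}$.

2) It is the value of a linear program with $v$ on the right-hand side. That program has $O(r+\ell)$ variables, rows and nonzeros, and integer data of magnitude at most $2r$.

3) For each $t$, an index $g_t(v)$ can be computed from $v,i_1,\dots,i_{t-1}$. If $g_t(v)\ne i_t$, the same data determine $\varphi(v)$ and a subgradient $\xi$ at $v$.

At least $r-1$ of the locked resources have the same type of control. We use these, give the other linking rows zero coefficients, and put $b=0$.

Suppose that they are under quota. Subdivision 1 uses $v\in[0,1]^{r-1}$ at cost $\varphi(v)-2\sum_iv_i$. Subdivision 2 supplies up to one unit of each resource at unit cost $2$. The optimal value is $\min\varphi$. A negative quota is answered by a cut $w_i\ge0$. Otherwise $v_i=\min\{q_i,1\}$ is optimal, with multiplier $2-\xi_i$ if $q_i\le1$ and $0$ if $q_i>1$.

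Suppose instead that they are priced. Dualizing the program in 2) gives
$$-\varphi(p)=\min\{(c+pA)x:x\in X\}\qquad\text{for all }p\in\mathbb R^{r-1},$$
with data of the same order of size. Take this as subdivision 1, and let subdivision 2 be idle. By duality the optimal value is $\max_{p\ge0}(-\varphi(p))=-\min\varphi$. Every subgradient $\xi$ at $p$ equals $-Ax$ for some optimal $x$. So $(p\xi-\varphi(p),-\xi)$ is a legitimate reported point.

In both cases (A) holds, the optimal value reveals $\delta$, and a round reveals at most one value and subgradient of $\varphi$. Ties are broken by applying 3) at the first $t$ with $g_t(v)\ne i_t$, if there is one.

Draw the secret uniformly and fix the method's random choices. The replies can be simulated by a player who must guess $i_1,i_2,\dots$ in order and is told whether each guess is right. Given $v$, the player compares $g_1(v),g_2(v),\dots$ with the indices already found and then uses the remaining ones as guesses, until the first mismatch. Each round costs at most one wrong guess. No reply depends on $\delta$ before all indices have been found.

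Omit repeated guesses, and let the player continue to the end after the method stops. The numbers of wrong guesses at the $\ell$ stages are independent and uniform on $\{0,\dots,r-1\}$. By symmetry, their sum is below $\ell(r-1)/2$ with probability at most $1/2$.

Thus a method using fewer than $\ell(r-1)/2$ rounds learns nothing about $\delta$ with probability at least $1/2$. It succeeds with probability at most $3/4$. Finally, $\ell(r-1)/2\ge k\ell/4$. ///

**Corollary.** Consider the programs satisfying (A) that have at most $n$ variables, rows and nonzero data, all integers of magnitude at most $n$. Let $n$ be known and the center's computation be unrestricted. With a free choice of patterns, $O(n\log n)$ rounds suffice for an exact solution. With arbitrary imposed patterns, $O(n^2)$ rounds suffice. Every method that keeps a pattern fixed in advance needs $\Omega(n^2)$ rounds in the worst case.

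**Proof.** Listing the nonzeros shows that $H=O(n\log n)$. Apply Theorem 2 with $k=0$ and with $k\le n$. For the lower bound, apply Theorem 3(b) with $k=\ell=\lfloor\varepsilon n\rfloor$ for a small constant $\varepsilon>0$. ///

The lower bound covers pure price coordination and pure quota coordination, whatever master problem they use.

## 5. Conclusion

Under (A), and given a finite catalog, a single master reaches the exact optimum under any information pattern. The worst-case cost per bit of unknown data is one round when the center chooses the pattern. It is of order $k/\log(k+1)$ rounds when $k$ choices per subdivision are imposed. On sparse programs the resulting gap is nearly quadratic. The gain comes from changing the pattern during the run, and no fixed mixture of prices and quotas achieves it.

We have not shown that a center limited to polynomial time can obtain this gain when activity levels remain private.

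## Appendix

We construct the function used in Theorem 3(b). Put $\rho=1/(2r)$ and $s_t(h)=\max\{0,\rho^t-\rho^{-t}h\}$. This function is convex and nonincreasing, and it vanishes for $h\ge\rho^{2t}$. Extend $v\in\mathbb R^{r-1}$ by a coordinate $v_r$ such that
$$\sum_{i=1}^rv_i=(r-1)\sum_{t\ge1}\rho^t=\frac{r-1}{2r-1}.\tag{3}$$
Define
$$\varphi(v)=\min\Big\{h\ge\delta\rho^{2\ell+2}:\ v_i+h\ge\sum_{t\le\ell:\ i_t\ne i}s_t(h)\ \text{ for }i=1,\dots,r\Big\}.$$

**Proof of 1).** The constraints are convex in $(v,h)$ and hold for large $h$, so $\varphi$ is convex and finite. Changing one of $v_1,\dots,v_{r-1}$ by $\eta$ changes each of the $r$ coordinates by at most $|\eta|$. Adding $|\eta|$ to $h$ then restores feasibility.

Take $v_i=\sum_{t:\,i_t\ne i}\rho^t\in[0,1]$ for $i<r$. By (3), $v_r\ge\sum_{t:\,i_t\ne r}\rho^t$. At this point $h=\delta\rho^{2\ell+2}$ is feasible.

**Proof of 2).** Introduce $a_0=1$ and $e_0=h$, with $2ra_t=a_{t-1}$ and $e_t=2re_{t-1}$ for $1\le t\le\ell+1$. Minimize $h$ subject to these rows, to (3) multiplied by $2r-1$, and to
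$$e_{\ell+1}\ge\delta a_{\ell+1},\qquad s_t\ge a_t-e_t,\qquad s_t\ge0,\qquad\sigma=\sum_{t\le\ell}s_t,\qquad v_i+h\ge\sigma-\sum_{t:\,i_t=i}s_t.$$
Each $s_t$ occurs in only one of the last $r$ rows, so there are $O(r+\ell)$ nonzeros.

**Proof of 3).** Put
$$\psi_{ti}(h)=\sum_{l<t:\ i_l\ne i}s_l(h)+s_t(h)-h.$$
This is a convex, strictly decreasing bijection of $\mathbb R$, and so is its inverse. Let $h_t=\max_i\psi_{ti}^{-1}(v_i)$, and let $g=g_t(v)$ be the least maximizing index. Both depend only on $v,i_1,\dots,i_{t-1}$.

We claim that $h_t>\rho^{2t+2}$. Otherwise $v_i\ge\psi_{ti}(\rho^{2t+2})$ for every $i$. Summing over $i$ and using (3) gives
$$(r-1)\sum_{l\ge1}\rho^l\ \ge\ (r-1)\sum_{l=1}^t\rho^l+\rho^t-r\rho^{2t+2}\sum_{l=0}^t\rho^{-l}.$$
Since $\sum_{l=0}^t\rho^{-l}\le\rho^{-t}/(1-\rho)$, this implies $(r-1)\rho+r\rho^2\ge1-\rho$. That is $r\rho(1+\rho)\ge1$, which is false because $r\rho=1/2$.

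Consequently $s_l(h_t)=0$ for $l>t$, and $h_t\ge\delta\rho^{2\ell+2}$. Together with $v_i\ge\psi_{ti}(h_t)$, this makes $h_t$ feasible. So $\varphi(v)\le h_t$.

Now suppose that $g\ne i_t$. At any point $v'$, constraint $g$ implies $v'_g\ge\psi_{tg}(h)$. Hence $\varphi(v')\ge\psi_{tg}^{-1}(v'_g)$ for all $v'$, with equality at $v$. Therefore $\varphi(v)=h_t$. The right derivative of $\psi_{tg}^{-1}$ at $v_g$, multiplied by the gradient of the affine map $v'\mapsto v'_g$, is a subgradient of $\varphi$ at $v$. ///

## References

1. Ahn, B.-H. and Rhee, S.-K., "Flexible Mixed Decomposition Method for Large Scale Linear Programs: Integration of a Network of Process Models," *Journal of the Korean OR/MS Society*, Vol. 11, No. 2, 1986.
2. Benders, J. F., "Partitioning Procedures for Solving Mixed-Variables Programming Problems," *Numerische Mathematik*, Vol. 4, pp. 238–252, 1962.
3. Cox, B. A., "Decomposition of Large Scale Linear Programming Problems Containing both Linking Variables and Constraints via Accuracy Certificates," arXiv:2003.01562, 2020.
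4. Dadush, D., Végh, L. A. and Zambelli, G., "On Finding Exact Solutions of Linear Programs in the Oracle Model," *Proceedings of SODA*, 2022; arXiv:2606.11820.
5. Dantzig, G. B. and Wolfe, P., "Decomposition Principle for Linear Programs," *Operations Research*, Vol. 8, pp. 101–111, 1960.
6. Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S. and Ye, G., "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity," arXiv:2208.03811, 2022.
7. Goldman, A. J. and Tucker, A. W., "Theory of Linear Programming," in *Linear Inequalities and Related Systems*, Princeton University Press, pp. 53–97, 1956.
8. Grötschel, M., Lovász, L. and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
9. Hegedűs, T., "Generalized Teaching Dimensions and the Query Complexity of Learning," *Proceedings of COLT*, pp. 108–117, 1995.
10. Lahaie, S. and Parkes, D. C., "Applying Learning Algorithms to Preference Elicitation," *Proceedings of the 5th ACM Conference on Electronic Commerce*, pp. 180–188, 2004.
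11. Littlestone, N., "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, Vol. 2, pp. 285–318, 1988.
12. Mahey, P., "Méthodes de décomposition et décentralisation en programmation linéaire," *RAIRO Recherche Opérationnelle*, Vol. 20, No. 4, pp. 287–306, 1986.
13. Muñoz, G., Espinoza, D., Goycoolea, M., Moreno, E., Queyranne, M. and Rivera, O., "A Study of the Bienstock-Zuckerberg Algorithm: Applications in Mining and Resource Constrained Project Scheduling," arXiv:1607.01104.
14. Nemirovski, A., Onn, S. and Rothblum, U. G., "Accuracy Certificates for Computational Problems with Convex Structure," *Mathematics of Operations Research*, Vol. 35, pp. 52–78, 2010.
15. Nemirovski, A. and Yudin, D., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. Obel, B., "A Note on Mixed Procedures for Decomposing Linear Programming Problems," *Mathematische Operationsforschung und Statistik, Series Optimization*, Vol. 9, pp. 537–544, 1978.
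17. ten Kate, A., "Decomposition of Linear Programs by Direct Distribution," *Econometrica*, Vol. 40, pp. 883–898, 1972.
18. Vaidya, P. M., "A New Algorithm for Minimizing Convex Functions over Convex Sets," *Mathematical Programming*, Vol. 73, pp. 291–341, 1996.
19. Van Roy, T. J., "Cross Decomposition for Mixed Integer Programming," *Mathematical Programming*, Vol. 25, pp. 46–63, 1983.
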